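\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Approximation Rates and Minimal Width\\ for Quadratic Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanson and Raginsky proved that quadratic neural ODEs approximate the unit ball of $\cW^{n,\infty}([0,1]^d)$ within $\epsilon$ using $\cO(\epsilon^{-1/n})$ states and $\cO(\epsilon^{-(d-1)/n})$ constant control segments. We show that neither number has to grow, and we determine the price of keeping them small. Suppose that controls and trajectories are bounded, so that the time horizon $T$ measures stiffness. With $W\ge W_0(d,n)$ states and $1\le D\le T$ segments, the optimal uniform error is of order $(W^3DT)^{-n/d}+e^{-\Theta(T)}$. In particular, an autonomous system of fixed dimension reaches accuracy $\epsilon$ in time $\cO(\epsilon^{-d/n})$, which is optimal. When no bounds are imposed, $d+1$ states and $\cO(d)$ segments suffice for every continuous function and every accuracy. This number of states is the least possible.
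\end{abstract}

\section{Introduction}\label{sec:intro}

Polynomial differential equations have served as a model of analog computation since Shannon's study of the differential analyzer \cite{Shannon}. A single such equation can be very expressive. Rubel \cite{Rubel} found an algebraic differential equation whose solutions approximate every continuous function of one variable, and Boshernitzan \cite{Bosh} obtained equations that do so with analytic solutions. Bournez and Pouly \cite{BP} achieved the same with a polynomial initial value problem, storing the target in the digits of the initial condition. These results suggest asking how long a system with bounded coefficients and bounded trajectories must run to reach a given accuracy.

Feedforward nets of fixed size can also be universal if the activation is chosen suitably \cite{MP,Yar21,ZSY}. Recent work quantifies what this costs in the magnitude and precision of the weights \cite{Fan,LSYZ,CWW}. Li, Shen, Yang and Zhang \cite{LSYZ} prove the sharp $L^p$ rate $(N^2\log(eNB))^{-\beta/d}$ for H\"older exponents $\beta\le1$ and $p<\infty$, at fixed depth, width $N$ and weight bound $B$. Cheng, Wang and Wang \cite{CWW} find the least number of neurons needed for universality. Both use activations designed for decoding. For ReLU nets, depth can do the decoding instead, through bit extraction \cite{Yar18,Siegel}.

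In a neural ODE the weights are controls, and approximation becomes a controllability problem \cite{RZ,TG}. Vector fields of degree two already suffice for interpolation \cite{CLT}. In dimension at least two they also suffice for uniform approximation of orientation-preserving diffeomorphisms \cite[Theorem 2.6]{CD}. The latter result gives universality with $d+1$ states, but with no bound on the number of switches. Switching and minimal time have been estimated for other control families, for example in \cite{RZ,Ela,CLLS}. For quadratic dynamics, the best quantitative result we know is due to Hanson and Raginsky \cite[Theorem 1]{HR}. They approximate the unit ball of $\cW^{n,\infty}([0,1]^d)$ within $\epsilon$ using $W=\cO(\epsilon^{-1/n})$ states and $D=\cO(\epsilon^{-(d-1)/n})$ segments. They also propose stiffness as the appropriate analogue of depth.

This paper improves their theorem in two ways, summarized in Table~\ref{tab:rates}. Section~\ref{sec:model} recalls the model and normalizes it so that the horizon $T$ accounts for stiffness. Section~\ref{sec:main} contains the results. Theorem~\ref{thm:rate} shows that, for $W\ge W_0(d,n)$, $1\le D\le T$ and small $\epsilon$, the conditions
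\[
W^3DT\gtrsim\epsilon^{-d/n}\qquad\text{and}\qquad T\gtrsim\ln(1/\epsilon)
\]
are necessary and sufficient for accuracy $\epsilon$, up to constant factors. Informally, each of the roughly $W^3D$ coefficients supplies a number of bits proportional to $T$, even if the control never switches. Theorem~\ref{thm:width} shows that, without normalization, the minimal width $d+1$ is universal with $\cO(d)$ segments, whatever the accuracy. Universality at \emph{some} fixed size is to be expected from the $\{\sin,\arcsin\}$ nets of \cite{Yar21}, since both activations solve polynomial ODEs. The contributions here are the sharp cost and the sharp dimension.

\begin{table}[ht]
\centering
\caption{Resources for accuracy $\epsilon$. The three middle rows are special cases of Theorem~\ref{thm:rate}.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & states $W$ & segments $D$ & normalized horizon $T$\\ \hline
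\cite[Theorem 1]{HR} & $\cO(\epsilon^{-1/n})$ & $\cO(\epsilon^{-(d-1)/n})$ & not estimated\\ \hline
Theorem~\ref{thm:rate} & $\cO(1)$ & $1$ & $\Theta(\epsilon^{-d/n})$\\
Theorem~\ref{thm:rate} & $\cO(1)$ & $\Theta(\epsilon^{-d/(2n)})$ & $\Theta(\epsilon^{-d/(2n)})$\\
Theorem~\ref{thm:rate} & $\Theta\big((\epsilon^{-d/n}/\ln(1/\epsilon))^{1/3}\big)$ & $1$ & $\Theta(\ln(1/\epsilon))$\\ \hline
Theorem~\ref{thm:width} (all continuous $f$) & $d+1$ & $\cO(d)$ & not estimated\\ \hline
\end{tabular}
\end{table}

\section{Model description}\label{sec:model}

We use the model of \cite{HR}. Given an input $x\in[0,1]^d$, the state $y\in\R^W$ evolves by
\begin{equation}\label{eq:model}
\dot y_i=b_i(t)+\sum_{j=1}^Wa_{ij}(t)y_j+\sum_{j,k=1}^Wq_{ijk}(t)y_jy_k,\qquad y(0)=(x,0,\dots,0).
\end{equation}
The interval $[0,T]$ is divided into $D$ \emph{segments}, and the controls $a_{ij},q_{ijk},b_i$ are constant on each. The output is $\hat f(x)=c^{\mathsf T}y(T)$. When we describe a segment, any state that is not mentioned is at rest.

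The horizon is meaningful only after the scales of time and space have been fixed. Define the \emph{gain} of \eqref{eq:model} as
\[
\max_{i,t}\Big(|b_i(t)|+\sum_j|a_{ij}(t)|+\sum_{j,k}|q_{ijk}(t)|\Big).
\]
We call the system \emph{normalized} if its gain is at most $1$, $\|c\|_1\le1$, and $\|y(t)\|_\infty\le2$ for all $t\in[0,T]$ and $x\in[0,1]^d$. Its vector field is then $4$-Lipschitz on $[-2,2]^W$ in the maximum norm. The accumulated stiffness, that is, the time integral of the norm of the Jacobian, is therefore at most $4T$. Remark~\ref{rem:states} explains why the states must be bounded.

For an integer $n\ge1$, let $\|f\|_{n,\infty}=\max_{|\alpha|\le n}\|\partial^\alpha f\|_\infty$ be the norm of $\cW^{n,\infty}$. We study
\[
\cE(W,D,T)=\sup_{\|f\|_{n,\infty}\le1}\ \inf_{\hat f}\ \sup_{x\in[0,1]^d}|f(x)-\hat f(x)|,
\]
where $\hat f$ ranges over the outputs of normalized systems with at most $W$ states, at most $D$ segments and horizon at most $T$. Taking $\hat f=0$ shows that $\cE\le1$.

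\section{Main results}\label{sec:main}

The first theorem determines the order of $\cE$. For the upper bound, we cut a univariate target into about $W^3D$ pieces and describe each piece by a bounded number of real parameters. The system looks up these parameters and passes them to a fixed chaotic flow, which reconstructs the piece. The second theorem concerns the minimal width and rests on a calculus of shear maps. Each theorem is preceded by the lemmas it needs.

We begin with the chaotic flow. It follows any function with a small $\nu$th derivative, with an error that does not grow in time. Alternating two updates by a periodic clock is a standard device \cite{Branicky}. Keeping a chain of integrators on course by coarse feedback is the principle of sigma-delta modulation \cite{DD}. Here all the feedback decisions are stored in one initial angle.

\begin{lemma}\label{lem:track}
For each integer $\nu\ge1$ there are constants $\eta,M,C>0$ and $1$-periodic trigonometric polynomials $\chi_1,\chi_2$ with the following property. Let $L\ge1$ be an integer, and let $g\in\cW^{\nu,\infty}([0,L])$ satisfy $|g^{(\nu)}|\le\eta$. Then for some $\alpha_0\in[-1,1]$ the solution of
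\begin{alignat*}{2}
\dot\alpha&=3\chi_2(t)\sin\beta,\qquad&\alpha(0)&=\alpha_0,\\
\dot\beta&=M\chi_1(t)\sin\alpha,\qquad&\beta(0)&=0,\\
v^{(\nu)}&=\chi_1(t)\sin\alpha,\qquad&v^{(i)}(0)&=g^{(i)}(0)\quad(0\le i<\nu)
\end{alignat*}
satisfies $|v-g|\le C$ on $[0,L]$.
\end{lemma}

\begin{proof}
Let $r\in\R^\nu$ collect the derivatives of $v-g$ of orders $0,\dots,\nu-1$. Then $r(0)=0$ and
\[
\dot r=Sr+(\chi_1\sin\alpha-g^{(\nu)})e_\nu,
\]
where $S$ has ones on its superdiagonal and zeros elsewhere, and $e_\nu$ is the last basis vector.

\noindent\textbf{Step 1} (constants): Fix continuous $1$-periodic functions $\chi_1^0,\chi_2^0$ of mean $1$, supported modulo $1$ in $(0,\frac12)$ and $(\frac12,1)$ respectively. Put
\[
A=e^S,\qquad B=\int_0^1\chi_1^0(t)e^{(1-t)S}e_\nu\,dt,\qquad \gamma_j=-\int_0^1g^{(\nu)}(j+t)e^{(1-t)S}e_\nu\,dt .
\]
For $0\le i<\nu$, the vector $(A-I)^iB$ has entry $1$ in position $\nu-i$ and zeros after it. Thus $(A,B)$ is controllable, and by pole placement there is a row vector $K$ such that $A+BK$ is nilpotent. Choose a norm on $\R^\nu$ for which $\|A+BK\|\le\frac12$, and scale it so that $|Kr|\le\frac12\|r\|$. We have $\|\gamma_j\|\le C_0\eta$, where $C_0$ depends only on this norm. Now choose $\eta\le\frac14$, and then $M\ge12$, so that
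\begin{equation}\label{eq:constants}
(\|A\|+\|B\|+1+C_0)\eta\le\tfrac12,\qquad \tfrac23\eta M\ge2\pi+2,\qquad 2(\|A\|+\|B\|+1)\le\eta M.
\end{equation}

\noindent\textbf{Step 2} (period map): Write the map from time $j$ to time $j+1$ as
\[
\beta^+=\beta+M\sin\alpha+\rho_1,\qquad \alpha^+=\alpha+3\sin\beta^++\rho_2,\qquad r^+=Ar+B\sin\alpha+\gamma_j+\rho_3 .
\]
The remainders $\rho_i$ are functions of $(\alpha,\beta)\in(\R/2\pi\Z)^2$ and do not depend on $j$, $r$ or $g$. They vanish if $(\chi_1,\chi_2)=(\chi_1^0,\chi_2^0)$. By continuous dependence for the equation and its variational equation, they tend to zero in $C^1$ as $(\chi_1,\chi_2)\to(\chi_1^0,\chi_2^0)$ uniformly. Fix trigonometric polynomials $\chi_1,\chi_2$ such that $\|\rho_i\|+\|\partial_\alpha\rho_i\|+\|\partial_\beta\rho_i\|\le\eta$ everywhere, for $i=1,2,3$.

\noindent\textbf{Step 3} (an invariant family of curves): Call a $C^1$ curve $s\mapsto(s,\beta(s),r(s))$, $s\in[-1,1]$, \emph{good} if
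\[
|\beta'|\le1,\qquad\|r'\|\le\eta,\qquad\|r(0)\|\le1.
\]
We claim that the image of a good curve under the period map contains a good curve.

Let $s_*=\arcsin(Kr(0))\in[-\frac\pi6,\frac\pi6]$ and $I_*=[s_*-\eta,s_*+\eta]\subset[-1,1]$. For $s\in I_*$,
\[
\|r^+(s)\|\le\|(A+BK)r(0)\|+(\|A\|+\|B\|+1+C_0)\eta\le1 .
\]
Since $\cos1>\frac12$, we have $(\beta^+)'\ge M/2-2\ge M/3$. By \eqref{eq:constants}, $\beta^+$ maps some subinterval of $I_*$ onto $[2\pi m-1,2\pi m+1]$ for an integer $m$. On this subinterval,
\[
(\alpha^+)'\ge1-\eta+3\cos(\beta^+)(\beta^+)'\ge\tfrac32(\beta^+)'\ge M/2 .
\]
Because $3\sin1>2+\eta$, the value of $\alpha^+$ is below $-1$ at the left endpoint and above $1$ at the right endpoint. A part of the image is therefore a $C^1$ graph over $\alpha^+\in[-1,1]$. Along it, $|d\beta^+/d\alpha^+|\le\frac23$ and $\|dr^+/d\alpha^+\|\le2(\|A\|+\|B\|+1)/M\le\eta$. This proves the claim.

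\noindent\textbf{Step 4} (choice of $\alpha_0$): Apply the claim $L$ times, starting from the good curve $(s,0,0)$. Any point of the last curve comes from an initial point $(\alpha_0,0,0)$ whose orbit lies on a good curve at each time $j=0,\dots,L$. At those times $\|r\|\le1+\eta$. The equation for $r$ then bounds it between integer times, independently of $L$ and $g$.
\end{proof}

The next lemma replaces switching by an internal clock.

\begin{lemma}\label{lem:auto}
Suppose that \eqref{eq:model} has $W$ states, $m$ segments, horizon $T$, gain at most $G$, and states bounded by $R$ for all inputs. Let $0<\delta<1$. There is a one-segment system with at most $6mW$ states whose first $W$ states stay within $\delta$ of a time reparametrization of the whole original trajectory. States that were constant remain constant. For some $C=C(m,G,R)$, its gain and states are bounded by $C$, and its horizon is at most $C(1+T+\ln(1/\delta))$.
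\end{lemma}

\begin{proof}
Let segment $k$ have field $F_k$ and duration $\tau_k>0$. Take consecutive intervals $I_k=[s_k-H,s_k+\tau_k+H]$, the first starting at $0$. With $\sigma(t)=1/(1+e^{-t})$, put
\[
p_k(t)=\sigma(t-s_k)-\sigma(t-s_k-\tau_k).
\]
This function is positive, has integral $\tau_k$ over $\R$, and has integral at most $2e^{-H}$ outside $I_k$. Let $\tilde p_k$ be the multiple of $p_k\mathbf 1_{I_k}$ with integral $\tau_k$. Then $\|p_k-\tilde p_k\|_{L^1}\le4e^{-H}$.

The solution of $\dot y=\sum_k\tilde p_kF_k(y)$ is a reparametrization of the original trajectory. By Gr\"onwall's inequality, the solution of $\dot y=\sum_kp_kF_k(y)$ differs from it by at most $C'e^{C'T-H}$, provided this number is below $1$. Here $C'=C'(m,G,R)$ does not depend on $H$, because $\sum_k\int p_k=T$. Choose $H$ so that the difference is at most $\delta$.

To make the system autonomous, adjoin the $2m$ shifted sigmoids and their derivatives as states, using $\sigma''=\sigma'(1-2\sigma)$. Both $p_k$ and $\dot p_k$ are linear in these clock states. Also adjoin $u_{kj}=p_ky_j$. Each $p_kF_k(y)$ is now quadratic in the states. So is
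\[
\dot u_{kj}=\dot p_ky_j+\sum_lp_kp_lF_{l,j}(y),
\]
since $p_kp_ly_ay_b=u_{ka}u_{lb}$ and $p_kp_ly_a=p_ku_{la}$. Finally, subtract from each clock state its initial value, and subtract $p_k(0)y_j$ from $u_{kj}$. After this affine change of coordinates, all the new states start at zero.
\end{proof}

We now set up the bookkeeping for the upper bound. Fix positive integers $w,\Delta,L$ with $\Delta\le L$ and $\ln w\le L$, and put
\[
J=w^3\Delta,\qquad P=JL\le e^{5L}.
\]
Until the end of the proof of Theorem~\ref{thm:rate}, implied constants may depend on $d$ and on the orders of smoothness. They never depend on $w,\Delta,L$ or on the particular target.

A \emph{module} is a quadratic system with $\cO(w)$ states, $\cO(\Delta)$ segments, horizon $\cO(L)$ and gain $\cO(1)$. Its input is held in states that never change. Its other states start at zero, and the terminal values of some of them form its output. Running a bounded number of modules in succession, each on fresh states, gives a module.

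A polynomial ODE of bounded dimension, degree and coefficients can be run inside a module by the usual lifting. Indeed, if its degree is $m$, the derivative of a monomial of degree at most $m$ has degree less than $2m$. These monomials therefore satisfy a quadratic system. Their initial values can be written exactly by $\cO(1)$ unit segments, each of which integrates a quadratic expression in resting states.

Let $\Psi:\Omega\to\R^q$ with $\Omega\subset\R^p$ and $p,q=\cO(w)$. Assume that $\Omega$ and $\Psi(\Omega)$ are bounded by $\cO(1)$ in the maximum norm. We call $\Psi$ \emph{realizable} if, for all constants $K,R\ge1$ with $\Omega\subset[-R,R]^p$, there is a module such that:
\begin{enumerate}
\item for inputs in $\Omega$, its output is within $e^{-KL}$ of $\Psi$;
\item for all inputs in $[-R,R]^p$, its states are bounded by a constant that may depend on $R$ but not on $K$.
\end{enumerate}
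The other implied constants of the module may depend on both $K$ and $R$. The second condition keeps the trajectory bounded on inputs where the computation fails.

\begin{lemma}\label{lem:calculus}
Compositions and tuples of a bounded number of realizable maps are realizable. The following maps are realizable, also when $\cO(w)$ copies of the scalar ones act in parallel:
\begin{enumerate}
\item[(a)] $|s|$ on a bounded interval, and $\sgn s$ on $\{e^{-\cO(L)}\le|s|\le\cO(1)\}$;
\item[(b)] a polynomial map of degree at most two with coefficients bounded by $e^{\cO(L)}$, on any set $\Omega$ as above on which it is $\cO(1)$;
\item[(c)] the median of three numbers in a bounded interval.
\end{enumerate}
\end{lemma}

\begin{proof}
Tuples are immediate. For a composition $\Psi_2\circ\Psi_1$, fix $K$ and $R$. The modules for $\Psi_1$ have a state bound $R_1$ that is independent of their accuracy. Enlarge $R_1$ so that it also bounds the domain of $\Psi_2$. First choose the module for $\Psi_2$, with parameters $K+1$ and $R_1$. By Gr\"onwall's inequality, its output is $e^{K'L}$-Lipschitz on its input box for some constant $K'$. Then choose the module for $\Psi_1$, with parameters $K+K'+1$ and $R$. The total error is at most $2e^{-(K+1)L}\le e^{-KL}$, and the state bound does not depend on $K$.

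For (a), rescale so that all inputs satisfy $|s|\le1$. The flow of $\dot s=s-s^3$ preserves $[-1,1]$ and equals
\[
\phi_t(s)=\frac{s}{\sqrt{s^2+(1-s^2)e^{-2t}}}.
\]
Hence $0\le|s|-s\phi_t(s)\le|s|-s^2/(|s|+e^{-t})\le e^{-t}$, and so $|\phi_t(s)-\sgn s|\le e^{-t}/|s|$. A time $t=\cO(L)$ suffices for both maps.

For (b), let $C$ bound the map on $\Omega$. Choose $1\le\Lambda\le e^{\cO(L)}$ that bounds the sum of the absolute coefficients of each component. One unit segment writes each component, divided by $\Lambda$, into a fresh state $s$ with $|s|\le R^2$. Using (a), compute the clipped value
\[
\tfrac12\big(|s+C/\Lambda|-|s-C/\Lambda|\big)
\]
within $e^{-KL}/\Lambda$ for all $|s|\le R^2$. Multiply it by $\Lambda$ by running $\dot z=z$ for time $\ln\Lambda$. Clipping has no effect on $\Omega$, and it ensures $|z|\le C+1$ for every input in the box.

Finally, maxima and minima are compositions of absolute values and linear maps. The median of $a,b,c$ is $\max\{\min\{a,b\},\min\{\max\{a,b\},c\}\}$, which gives (c).
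\end{proof}

A module can consult a table with $J=w^3\Delta$ entries. A segment of unit length is too short for the thresholding above, so we select among segments by Fourier interpolation.

\begin{lemma}\label{lem:lookup}
Let $\Omega_J=\{u\in[0,1]:\operatorname{dist}(Ju,\Z)\ge\frac16\}$. For $u\in\Omega_J$, write $Ju=k+\tau$ with $k\in\Z$ and $0<\tau<1$. For every table $\theta_0,\dots,\theta_{J-1}\in[-1,1]$, the map $u\mapsto(\theta_k,\tau)$ is realizable on $\Omega_J$, with constants independent of the table.
\end{lemma}

\begin{proof}
Write $k=((k_1w+k_2)w+k_3)\Delta+k_4$, where $0\le k_1,k_2,k_3<w$ and $0\le k_4<\Delta$.

\noindent\textbf{Step 1} (the first three digits): Put $r_0=u$. For $j=1,2,3$ and $0\le i<w$, define
\[
p^j_i=\tfrac12\sgn\big(r_{j-1}-\tfrac iw\big)-\tfrac12\sgn\big(r_{j-1}-\tfrac{i+1}w\big),\qquad r_j=wr_{j-1}-\sum_iip^j_i .
\]
On $\Omega_J$ we have $r_j\in(0,1)$, and $p_i^j$ is the indicator of $i=k_j$. Every argument of $\sgn$ has modulus at least $1/(6J)$. By Lemma~\ref{lem:calculus}, all these quantities are realizable. Note that $\Delta r_3=k_4+\tau$.

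\noindent\textbf{Step 2} (the last digit): Let $\phi(0)=2\pi\Delta r_3-\pi$. We obtain its cosine and sine by rotating $(-1,0)$ at angular speed $2\pi r_3$ for time $\Delta\le L$. Then run $\dot\phi=-\sin\phi$, written as a polynomial ODE in $\cos\phi$, $\sin\phi$ and $\phi/(2\pi\Delta)$. For any input, $\phi$ moves by at most $\pi$, so these states stay bounded. On $\Omega_J$ we have $|\phi(0)-2\pi k_4|\le2\pi/3$. Since $\sin s\ge s/3$ on $[0,2\pi/3]$, it follows that $|\phi(t)-2\pi k_4|\le(2\pi/3)e^{-t/3}$. Thus $\lambda=k_4/\Delta$ is realizable, and so is $\tau=\Delta(r_3-\lambda)$.

\noindent\textbf{Step 3} (reading the table): The discrete Fourier transform in $k_4$ gives complex numbers $\hat\theta_{ijlm}$ of modulus at most $1$ with
\[
\theta_k=\sum_{m=0}^{\Delta-1}\hat\theta_{k_1k_2k_3m}\,e^{2\pi\ii mk_4/\Delta}.
\]
Copy $p^3_l$ into a complex state $\zeta_l$, stored as two real states, and take fresh states $z_0,\dots,z_{w-1}$. For $m=0,\dots,\Delta-1$, run the two unit segments
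\[
\dot z_i=\frac1{w^2\Delta}\sum_{j,l}p^2_j\operatorname{Re}(\hat\theta_{ijlm}\zeta_l)
\qquad\text{and then}\qquad
\dot\zeta_l=2\pi\ii\lambda\zeta_l .
\]
This is a module with input $(p^2,p^3,\lambda)$. For inputs bounded by $R$, we have $|\zeta_l|\le R$ and $|z_i|\le R^2$. For exact inputs, the terminal state satisfies $\theta_k=w^2\Delta\sum_ip^1_iz_i$. Lemma~\ref{lem:calculus} completes the proof.
\end{proof}

Combining the table with the chaotic flow settles the univariate problem. Inputs outside $\Omega_J$ are handled by the median device of Lu, Shen, Yang and Zhang \cite{Lu}.

\begin{lemma}\label{lem:univariate}
Fix $\nu\ge1$, and let $h\in\cW^{\nu,\infty}([-2,2])$ have norm $\cO(1)$. There is a module that, for every input $u\in[-2,2]$, has states bounded by $\cO(1)$ and output $h(u)+\cO(P^{-\nu})$.
\end{lemma}

\begin{proof}
After an affine change of variable, an extension and a scaling, we may assume that $h$ has norm at most $1$ on $\R$ and that the input lies in $[0,\frac13]$.

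\noindent\textbf{Step 1} (approximation on $\Omega_J$): For $0\le k<J$, apply Lemma~\ref{lem:track} to
\[
g_k(t)=\eta P^\nu h\big((kL+t)/P\big),
\]
and let $\alpha_{0,k}$ be the resulting angle. The variables $V_i=v^{(i)}/(\eta P^{\nu-i})$, $0\le i<\nu$, satisfy
\[
\dot V_i=\frac{V_{i+1}}P\quad(i<\nu-1),\qquad \dot V_{\nu-1}=\frac{\chi_1(t)\sin\alpha}{\eta P},\qquad V_i(0)=h^{(i)}(k/J).
\]
For $\tau\in[0,1]$, the lemma gives
\begin{equation}\label{eq:decode}
V_0(L\tau)=h\big((k+\tau)/J\big)+\cO(P^{-\nu}).
\end{equation}
The $V_i$, together with the sines and cosines of $\alpha$, $\beta$ and $2\pi t$, obey an autonomous polynomial ODE. This ODE does not depend on $k$, and its dimension, degree and coefficients are bounded.

Given $(\alpha_0,V(0),\tau)$, compute $(\cos\alpha_0,\sin\alpha_0)$ by a rotation of unit duration. Then run the ODE, with its field multiplied by $\tau$, for time $L$. This produces $V_0(L\tau)$ exactly. For inputs bounded by $R$ the states remain bounded: the trigonometric states lie in $[-1,1]$, while $\|\dot V\|=\cO((1+\|V\|)/P)$ and $|L\tau|\le RP$. Hence $(\alpha_0,V(0),\tau)\mapsto V_0(L\tau)$ is realizable.

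We supply its inputs by applying Lemma~\ref{lem:lookup} to the $\nu+1$ tables $\alpha_{0,k}$ and $h^{(i)}(k/J)$. Taking $K=5\nu$ and using \eqref{eq:decode}, we obtain a module that is bounded on $[0,1]$ and has error $\cO(P^{-\nu})$ on $\Omega_J$.

\noindent\textbf{Step 2} (all inputs): For $s=0,1,2$, apply Step 1 to $h(\cdot-s/(3J))$ at the input $u+s/(3J)\in[0,1]$. At most one of these three inputs lies outside $\Omega_J$. All three outputs are therefore bounded, and at least two equal $h(u)+\cO(P^{-\nu})$. The same holds for their median, which Lemma~\ref{lem:calculus} computes within $P^{-\nu}$.
\end{proof}

We can now determine the optimal error.

\begin{theorem}\label{thm:rate}
For all integers $d,n\ge1$ there are constants $W_0$ and $C$ such that, whenever $W\ge W_0$ and $1\le D\le T$,
\[
\frac1C\Big((W^3DT)^{-n/d}+e^{-CT}\Big)\le\cE(W,D,T)\le C\Big((W^3DT)^{-n/d}+e^{-T/C}\Big).
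\]
The lower bound holds for all $W\ge d$, $D\ge1$ and $T\ge1$.
\end{theorem}

\begin{proof}
Let $\|f\|_{n,\infty}\le1$. Steps 1 and 2 construct a module with bounded states and error $\cO(P^{-n/d})$ on $[0,1]^d$. Step 3 deduces the upper bound, and Steps 4 and 5 prove the lower bound. For $d=1$ the module is given by Lemma~\ref{lem:univariate}, so let $d\ge2$ in the first two steps. We may assume that $P$ exceeds any fixed constant, since otherwise $\hat f=0$ suffices.

\noindent\textbf{Step 1} (reduction to one variable): The cube admits a bounded extension operator for $\cW^{n,\infty}$ \cite[Ch.~VI]{Stein}. After applying a cutoff, we can thus write $f(x)=F(\xi)$ with $\xi_i=(x_i+1)/3$, where $F$ is supported in $(0,1)^d$ and $\|F\|_{n,\infty}=\cO(1)$. Put $N=\lfloor P^{1/d}\rfloor$ and $Q=N^{d-1}$. For $k=(k_2,\dots,k_d)$, let $\iota(k)=\sum_{i=2}^dN^{i-2}k_i$. We place the restrictions of $F$ to $Q$ parallel lines end to end:
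\[
h(u)=Q^{-n}\sum_{k\in\{0,\dots,N-1\}^{d-1}}F\big(Qu-\iota(k),k/N\big).
\]
The summands have disjoint supports. Consequently $\|h\|_{n,\infty}=\cO(1)$, the function $Q^nh$ is bounded by $\cO(1)$ and is $\cO(Q)$-Lipschitz, and for these $k$
\begin{equation}\label{eq:lines}
F(\xi_1,k/N)=Q^nh\big((\xi_1+\iota(k))/Q\big).
\end{equation}

To interpolate between the lines, take a smooth $\rho$ supported in $[-1,1]$ whose integer translates sum to $1$. Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials for the nodes $0,\dots,n-1$, and set $\varphi(s)=\sum_i\rho(s+i)\ell_i(s+i)$. This function is supported in $[-n,1]$. For every polynomial $p$ of degree less than $n$,
\[
\sum_{k\in\Z}p(k)\varphi(s-k)=\sum_{j\in\Z}\rho(s-j)\sum_ip(j+i)\ell_i(s-j)=p(s).
\]
Taylor's theorem in the last $d-1$ variables therefore gives
\begin{equation}\label{eq:quasi}
F(\xi)=\sum_{k\in\Z^{d-1}}F(\xi_1,k/N)\prod_{i=2}^d\varphi(N\xi_i-k_i)+\cO(N^{-n}).
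\end{equation}

For each residue $r$ modulo $n+2$, let $\omega_r(s)=\sum_{k\equiv r}\varphi(s-k)$. The intervals $[k-n,k+1]$ with $k\equiv r$ are disjoint. Fix a smooth function $\sigma_r$ that equals $k$ on each of them and for which $\sigma_r(s)-s$ is periodic. Since $N$ is large, $\sigma_r(N\xi_i)\in[0,N-1]$. Grouping \eqref{eq:quasi} by residues and using \eqref{eq:lines}, we obtain
\begin{equation}\label{eq:super}
f(x)=\sum_{r=(r_2,\dots,r_d)}Q^nh(u_r)\prod_{i=2}^d\omega_{r_i}(N\xi_i)+\cO(N^{-n}),
\qquad
u_r=\frac{\xi_1}Q+\sum_{i=2}^dN^{i-d}\,\frac{\sigma_{r_i}(N\xi_i)}N\in[0,1].
\end{equation}
The sum has $(n+2)^{d-1}$ terms.

\noindent\textbf{Step 2} (assembly): Let $\nu=n+d$. The functions $\omega_{r_i}(N\,\cdot)$ and $\sigma_{r_i}(N\,\cdot)/N$ have norm $\cO(N^\nu)$ in $\cW^{\nu,\infty}([-2,2])$. Divide them by $N^\nu$, apply Lemma~\ref{lem:univariate}, and multiply the outputs by $N^\nu$ using $\dot z=z$. Since $P\ge N^2$, the error is $\cO((N/P)^\nu)=\cO(N^{-n-d})$. We thus obtain each $u_r$ with error $\cO(N^{-n-d})$, and the computed value lies in $[-2,2]$.

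Next apply Lemma~\ref{lem:univariate}, with order $n$, to $h$ at this value, and multiply by $Q^n$. The result differs from $Q^nh(u_r)$ by
\[
\cO(Q^nP^{-n})+\cO(QN^{-n-d})=\cO(N^{-n}).
\]
Each amplification takes time $\cO(L)$, and its state is bounded because its terminal value is. The products and the sum in \eqref{eq:super} take $\cO(1)$ further unit segments. This gives the required module.

\noindent\textbf{Step 3} (normalization): Since $P$ is large, the error is at most $\frac12$. Copy the output into a fresh state $z$ in one more unit segment, so that $|z|\le\frac32$ at all times. If $\Delta=1$, there are $\cO(1)$ segments. In that case Lemma~\ref{lem:auto}, with $\delta=P^{-n}/2$, reduces them to one while keeping $\cO(w)$ states, horizon $\cO(L)$ and $|z|\le2$.

Divide all states other than the inputs and $z$ by a large constant, and then slow time down by a constant factor. With $z$ as read-out, the system is normalized and has error $\cO(P^{-n/d})$. For some integer $C_1=C_1(d,n)$, it has at most $C_1w$ states and horizon at most $C_1L$. It has at most $C_1\Delta$ segments, and only one if $\Delta=1$.

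Set $W_0=C_1$. For $T<C_1$ the upper bound follows from $\cE\le1$. Otherwise take
\[
L=\lfloor T/C_1\rfloor,\qquad\Delta=\max\{1,\lfloor D/C_1\rfloor\},\qquad w=\min\{\lfloor W/C_1\rfloor,\lfloor e^L\rfloor\}.
\]
Then $\Delta\le L$, $\ln w\le L$, and the three budgets are met. Either $P$ is at least a constant times $W^3DT$, or $P\ge\lfloor e^L\rfloor^3$. The upper bound follows in both cases.

\noindent\textbf{Step 4} (short horizons): Consider any normalized system, and let $Y_m=\partial_{x_1}^my$. We claim that $\|Y_m(t)\|_\infty\le m!\,e^{4mt}$ for $m\ge1$. For $m=1$ this is Gr\"onwall's inequality. For $m\ge2$ we have $Y_m(0)=0$. By Leibniz's rule, $Y_m$ solves the variational equation with a forcing term of norm at most
\[
\sum_{j=1}^{m-1}\binom mj\|Y_j\|_\infty\|Y_{m-j}\|_\infty\le(m-1)\,m!\,e^{4mt},
\]
where we used induction. Thus $\|Y_m(t)\|_\infty\le(m-1)m!\int_0^te^{4(t-s)+4ms}ds\le m!\,e^{4mt}$, as claimed.

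It follows that $|\partial_{x_1}^{n+1}\hat f|\le H:=(n+1)!\,e^{4(n+1)T}$. Take $N=\lceil\pi^nH\rceil$ and $f(x)=(\pi N)^{-n}\cos(\pi Nx_1)$, which lies in the unit ball. Form the difference of order $n+1$ with step $1/N$ in $x_1$, starting at the origin. Its modulus is $2^{n+1}(\pi N)^{-n}$ for $f$, and at most $HN^{-n-1}\le(\pi N)^{-n}$ for $\hat f$. Hence
\[
\cE\ge\tfrac12(\pi N)^{-n}\ge e^{-\cO(T)}.
\]

\noindent\textbf{Step 5} (counting): We use the entropy method of \cite{KT}. Put $\epsilon=2\cE>0$. We must show that $\epsilon^{-d/n}=\cO(W^3DT)$, so we may assume that $\epsilon$ is small and $D\le\epsilon^{-d/n}$. By Step 4, both $\ln(1/\epsilon)$ and $\ln D$ are then $\cO(T)$.

Place a rescaled smooth bump, with either sign, in each cell of a grid of mesh $1/N$. This gives $2^{N^d}$ functions in the unit ball, at mutual distance at least a constant times $N^{-n}$. Choose $N\asymp\epsilon^{-1/n}$ so that this distance is at least $3\epsilon$. Approximating each function within $\epsilon$ gives $2^{N^d}$ normalized systems whose outputs are $\epsilon$-separated.

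Describe each system by $c$ and by the coefficients of each segment multiplied by its duration, padding with zeros if needed. As norm, take the largest $\ell^1$ norm among $c$ and the individual equations of the segments. The parameters lie in a ball of radius $T$ in a space of dimension at most $4W^3D$.

Suppose that two of the systems have parameters at distance $\delta$, and rescale all segments to unit length. On $[-2,2]^W$ their fields differ by at most $4\delta$, and the Lipschitz constants of either system sum to at most $4T$. Their outputs therefore differ by at most $4D\delta e^{4T}+2\delta\le6D\delta e^{4T}$. So the parameters are $\epsilon/(6De^{4T})$-separated, and comparing volumes gives
\[
2^{N^d}\le\big(1+12DTe^{4T}/\epsilon\big)^{4W^3D}.
\]
Taking logarithms yields $\epsilon^{-d/n}=\cO(W^3DT)$.
\end{proof}

\begin{remark}\label{rem:states}
No such lower bound holds if the states are unrestricted. Take a normalized one-segment system with horizon $T\ge1$. The equation $\dot s=(1+s^2)/2$ brings a new state from $0$ to $T$ in time less than $\pi$. One unit segment then writes $Y=s\cdot(x,0)$ into fresh states. The equations $\dot Y_i=b_is^2+\sum_ja_{ij}sY_j+\sum_{j,k}q_{ijk}Y_jY_k$ have the solution $Y(t)=Ty(Tt)$, so a third unit segment and the read-out $c/T$ reproduce the output. By Theorem~\ref{thm:rate}, every accuracy is thus attainable with fixed width, three segments, gain $1$ and horizon less than $\pi+2$.
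\end{remark}

We turn to the least possible width, and drop the normalization. Write the state as $(x,z)\in\R^d\times\R$. With only one spare coordinate, every intermediate computation has to be undone. We therefore work with the shears
\[
S_g(x,z)=(x,z+g(x)).
\]
This approach is related to Anders\'en--Lempert theory \cite{AL} and to the register programs of Ben-Or and Cleve \cite{BC}. The usual Lie bracket arguments repeat a small motion many times. We instead perform it once and magnify it by conjugating with $Z_\delta(x,z)=(x,\delta z)$, which uses no additional segments.

Say that a continuous map from an open subset of $\R^{d+1}$ to $\R^{d+1}$ has \emph{cost} at most $m$ if, on each compact subset, it is a uniform limit of flow maps of quadratic systems with $m$ segments. Cost is subadditive under composition, and a bound on it passes to locally uniform limits. Cost is also invariant under affine conjugation, because the class of quadratic fields is.

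Let $\kappa(g)$ be the cost of $S_g$. For a univariate function, this cost is taken in the plane. Then $\kappa$ is subadditive and is at most $1$ on polynomials of degree at most two. It does not increase under scalar multiplication or under an invertible affine change of the argument. Difference quotients show that $\kappa(\varphi')\le2\kappa(\varphi)$ for smooth $\varphi$.

\begin{lemma}\label{lem:shear}
Let $g,h$ be smooth on an open subset of $\R^d$, and let $\varphi$ be smooth on an open interval containing the range of $g$. Then
\[
\kappa(gh)\le4\kappa(g)+4\kappa(h)+2,\qquad\kappa(\varphi\circ g)\le12\kappa(g)+10\kappa(\varphi)+8.
\]
\end{lemma}

\begin{proof}
All limits below are locally uniform as $\delta\to0$. The time-$\delta$ flow of $\dot z=z^2$ is $R_\delta(x,z)=(x,z/(1-\delta z))$. Taylor expansion gives
\[
Z_\delta^{-1}\circ S_{-g}\circ R_\delta\circ S_g\circ Z_\delta\to S_{g^2}.
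\]
Thus $\kappa(g^2)\le2\kappa(g)+1$, and the first inequality follows from $4gh=(g+h)^2-(g-h)^2$.

The map $X_\delta(x,z)=(x-\delta\varphi(z)e_1,z)$ has cost at most $\kappa(\varphi)$, as one sees by exchanging $x_1$ and $z$. The composition $Z_\delta^{-1}\circ S_{-g}\circ X_\delta\circ S_g\circ Z_\delta$ sends $(x,z)$ to
\[
\Big(x',\ z+\frac{g(x)-g(x')}\delta\Big),\qquad x'=x-\delta\varphi(g(x)+\delta z)e_1 .
\]
It converges to the shear by $\varphi(g)\partial_1g$. Hence
\begin{equation}\label{eq:chain}
\kappa\big(\varphi(g)\partial_1g\big)\le2\kappa(g)+\kappa(\varphi).
\end{equation}
To remove the factor $\partial_1g$, use the identity
\[
\varphi(g)=\frac{d}{ds}\Big|_{s=0}\Big[\varphi(g+sx_1)\,\partial_1(g+sx_1)\Big]-x_1\,\varphi'(g)\partial_1g .
\]
By \eqref{eq:chain} and a difference quotient, the first term has cost at most $4\kappa(g)+2\kappa(\varphi)+2$. By \eqref{eq:chain} for $\varphi'$ and the bound for products, the second has cost at most $8\kappa(g)+8\kappa(\varphi)+6$.
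\end{proof}

Two transcendental functions are needed, and both come from planar flows.

\begin{lemma}\label{lem:planar}
We have $\kappa(\cos)\le3$. The function $A(x)=\arccos(-x)/\sqrt{1-x^2}$ on $(-1,1)$ satisfies $\kappa(A)\le2$.
\end{lemma}

\begin{proof}
In polar coordinates, the system
\[
\dot x=-z(1+\mu x),\qquad\dot z=x(1+\mu x)
\]
reads $\dot r=0$, $\dot\theta=1+\mu r\cos\theta$. For $\mu r<1$ its period is $2\pi/\omega$, where $\omega=\sqrt{1-\mu^2r^2}$. The function $\theta(t)-\theta(0)-\omega t$ has this period and has derivative $\cO(\mu)$. It is therefore $\cO(\mu)$ for all $t$, uniformly for bounded $r$.

Take $t=2\pi k$ and $\mu^2=1/(\pi k)$, with $k\to\infty$ through the integers. Then $\omega t=2\pi k-r^2+\cO(1/k)$, so the flow maps converge to the twist $\Theta:(r,\theta)\mapsto(r,\theta-r^2)$. Reversing time gives $\Theta^{-1}$. Both maps thus have cost at most $1$.

The twist is smooth and preserves area, and $\Theta(x,0)=(x\cos x^2,-x\sin x^2)$. The second component of $D\Theta(x,0)^{-1}e_1$ is therefore
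\[
g(x)=(x\sin x^2)'=\sin x^2+2x^2\cos x^2.
\]
If $U_\delta$ is translation by $\delta e_1$, then $Z_\delta^{-1}\circ\Theta^{-1}\circ U_\delta\circ\Theta\circ Z_\delta\to S_g$. So $\kappa(g)\le3$. As $R\to\infty$ with $R^2\in2\pi\Z$, the functions $g(R+s/(2R))/(2R^2)$ converge locally uniformly to $\cos s$. This proves the first assertion.

For the second, run each of the following systems for time $t$:
\[
\dot x=-(1-x^2),\quad\dot z=-xz;\qquad\text{then}\qquad\dot x=1-x^2,\quad\dot z=1+xz .
\]
The first moves $x$ to a point $x_t$ and conserves $z\sqrt{1-x^2}$. The second returns $x_t$ to $x$ and conserves $z\sqrt{1-x^2}-\arccos(-x)$. Their composition is the shear by $A(x)-\arccos(-x_t)/\sqrt{1-x^2}$. Since $x_t\to-1$ locally uniformly as $t\to\infty$, it converges to $S_A$.
\end{proof}

The next construction combines a staircase, an irrational winding and a partition of unity, following the pattern of \cite{Yar21,ZSY}.

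\begin{lemma}\label{lem:all}
There is an absolute constant $\kappa_0$ such that $\kappa(h)\le\kappa_0$ for every continuous $h:\R\to\R$.
\end{lemma}

\begin{proof}
It suffices to approximate $h$ on any given compact interval by functions of uniformly bounded cost. After rescaling, we may assume that the interval is $[1,2]$ and that $|h|\le1$ on $[0,3]$. For $0<\rho<1$ and $t\in\R$, define
\[
s_\rho(u)=u-\frac{\sin2\pi u}{2\pi}A(-\rho\cos2\pi u),\qquad G_{\rho,t}(u)=\cos^2(\pi u)\cos\big(t\cos s_\rho(u)\big).
\]
By Lemmas~\ref{lem:shear} and~\ref{lem:planar}, $\kappa(G_{\rho,t})$ is bounded by an absolute constant.

The function $A$ extends continuously to $-1$, and $A(-\cos\theta)\sin\theta=\theta$ for $|\theta|<\pi$. So, as $\rho\to1$, the function $s_\rho(u)$ tends to the nearest integer $[u]$, locally uniformly away from the half-integers. Also $|G_{\rho,t}(u)|\le\cos^2(\pi u)$, which vanishes at the half-integers. It follows that $G_{\rho,t}$ converges locally uniformly on $\R$ to
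\[
G_t(u)=\cos^2(\pi u)\cos(t\cos[u]),
\]
and $G_t$ satisfies the same bound on its cost.

The numbers $\cos1,\dots,\cos(2N+1)$ are linearly independent over $\mathbb Q$, because $e^{\ii}$ is transcendental by Lindemann's theorem. By Kronecker's theorem, the line with this direction is dense in the torus. Hence there is $t$ such that $|\cos(t\cos k)-h(k/N)|\le1/N$ for $1\le k\le2N+1$. For $x\in[1,2]$, the sum $G_t(Nx)+G_t(Nx+\frac12)$ is a convex combination of two of the values $\cos(t\cos k)$, both with $|k/N-x|\le1/N$. These sums therefore converge uniformly to $h$ as $N\to\infty$.
\end{proof}

\begin{theorem}\label{thm:width}
There is an absolute constant $C_*$ with the following property. For every $d\ge1$, every $f\in C([0,1]^d)$ and every $\epsilon>0$, some quadratic neural ODE with
\[
W=d+1\quad\text{states and}\quad D\le C_*d\quad\text{segments}
\]
satisfies $\sup_{x\in[0,1]^d}|f(x)-\hat f(x)|\le\epsilon$. The same holds with $W\le C_*d^2$ and $D=1$. It fails for $W=d$, however many segments are allowed.
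\end{theorem}

\begin{proof}
\noindent\textbf{Step 1} (sums of univariate functions): Let $g(x)=\sum_{p=1}^d\varphi_p(x_p)$ with each $\varphi_p$ continuous. Let $B$ be the map that adds $\varphi_{2j-1}(x_{2j-1})$ to $x_{2j}$ for all $j\le d/2$. These planar shears act on disjoint pairs of coordinates. After their segments are rescaled to unit duration, they can run simultaneously. By Lemma~\ref{lem:all}, both $B$ and $B^{-1}$ have cost at most $\kappa_0$.

With $\ell(x)=\sum_{j\le d/2}x_{2j}$, the composition $S_{-\ell}\circ B^{-1}\circ S_\ell\circ B$ is the shear by $\sum_{j\le d/2}\varphi_{2j-1}(x_{2j-1})$. Exchange the two members of each pair to get the even terms, and add the last term directly if $d$ is odd. This gives $\kappa(g)\le5\kappa_0+4$.

\noindent\textbf{Step 2} (superposition): Kolmogorov's theorem \cite{Kol} provides continuous univariate functions such that
\[
f(x)=\sum_{q=0}^{2d}\Phi_q\Big(\sum_{p=1}^d\varphi_{pq}(x_p)\Big)\qquad\text{on }[0,1]^d .
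\]
Approximating them by polynomials gives a function $\tilde f$ of the same form within $\epsilon/2$ of $f$. By Step 1 and Lemmas~\ref{lem:shear} and~\ref{lem:all},
\[
\kappa(\tilde f)\le(2d+1)(70\kappa_0+56).
\]
Choose a flow map with this many segments that is within $\epsilon/2$ of $S_{\tilde f}$ on $[0,1]^d\times\{0\}$, and read out $z$. This proves the first assertion. The trajectories are bounded by compactness, so Lemma~\ref{lem:auto}, applied to a system with error $\epsilon/2$, gives the second.

\noindent\textbf{Step 3} (minimality): This obstruction is well known; see, e.g., \cite{KK}. If $W=d$, the map $x\mapsto y(T)$ has an invertible Jacobian. Thus $\hat f$ is either zero or free of critical points, and in both cases it attains its minimum on the boundary of the cube. The function $f(x)=\sum_i(x_i-\frac12)^2$ vanishes at the center and is at least $\frac14$ on the boundary. It therefore cannot be approximated with error less than $\frac18$.
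\end{proof}

\section{Conclusion}

For normalized quadratic neural ODEs with $W\ge W_0$ and $D\le T$, the worst-case error on a Sobolev ball is governed by the product $W^3DT$, once the horizon exceeds a multiple of $\ln(1/\epsilon)$. Width, switching and running time can be exchanged at that rate, and switching can be eliminated altogether. Without normalization, one extra state and $\cO(d)$ segments approximate every continuous function. Unlike the controls of \cite{HR}, ours are not given in closed form, and they store the target in coefficients of high precision.

Several questions remain open. The threshold $W_0$ produced by our proof grows exponentially with $d$, while Theorem~\ref{thm:width} gives no estimate of the horizon or of the size of the trajectories. We do not know the least width at which the rate of Theorem~\ref{thm:rate} holds. We also do not know the optimal rate when $D$ is much larger than $T$, or whether the number of segments at width $d+1$ can be made independent of $d$.

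\end{document}
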